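# Nonlinear Restricted Isometries for Designs That Cannot Be Preconditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Hard Thresholding Pursuit (GraHTP) is analyzed under Condition $C(s,\zeta,\rho)$, a nonlinear form of the restricted isometry property (RIP). We ask which design matrices $A$ admit some convex loss $\ell(Ax)$ satisfying this condition. For twice differentiable losses, these are exactly the designs that a linear preconditioner turns into RIP matrices. For losses with a Lipschitz gradient, the class is much larger. Let $w$ be the sparsity level up to which basis pursuit is stable on $A$. We prove that the largest attainable order $s$ lies between constant multiples of $\sqrt w$ and $w$, and that both bounds are sharp. In particular, strongly correlated Gaussian designs admit convex losses with arbitrarily small $\rho$, even when every preconditioner leaves a pair of columns badly conditioned. If the condition is imposed only relative to the target, the attainable order is proportional to $w$. With a suitable loss, GraHTP is therefore stable on every design on which any decoder is stable, up to a constant factor in the sparsity.

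## 1 Introduction

Sparse models are routinely fitted to data with far more features than samples, and these features are often strongly correlated. Given a design $A\in\mathbb R^{n\times p}$ and a loss $\ell$, the fitting problem is

$$\min_{x\in\mathbb R^p} f(x)=\ell(Ax),\qquad \text{s.t. } \|x\|_0\le k. \tag{1.1}$$

For the squared loss, iterative hard thresholding (Blumensath and Davies, 2009) and hard thresholding pursuit (Foucart, 2011) recover sparse vectors under the RIP. Extensions to general objectives were given by Bahmani et al. (2013), Blumensath (2013), and Yuan, Li and Zhang (2013). The last paper introduces GraHTP and replaces the RIP by Condition $C(s,\zeta,\rho)$. Its recovery theorem requires $\rho<\sqrt2-1$. For least squares, one pair of features with correlation $1/2$ already violates this requirement.

Later work handles correlation by keeping the loss and enlarging the support. The enlargement is quadratic in the restricted condition number for hard thresholding (Jain et al., 2014), and linear for adaptively regularized variants (Axiotis and Sviridenko, 2021, 2022).

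The generality of Condition $C$ suggests another possibility. The design is given, but the loss can be chosen. *For which designs does some convex loss satisfy Condition $C$?*

For quadratic losses, this asks for a preconditioner $P$ such that $PA$ has the RIP. Cahill, Chen and Wang (2016) showed that the null space property does not guarantee one. Dirksen et al. (2018) found further gaps between restricted isometries and recovery conditions. By contrast, stability of basis pursuit is characterized by the null space (Kashin and Temlyakov, 2007; see also Cohen et al., 2009).

A related approach replaces $A^\top A$ by a nonsymmetric matrix $Y^\top A$ close to the identity. It appears in verifiable recovery conditions (Juditsky and Nemirovski, 2011), oblique pursuits (Lee et al., 2013), and the debiased Lasso (Javanmard and Montanari, 2014). The resulting update directions are generally not gradients. We know of no earlier treatment of the question for nonquadratic losses.

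### 1.1 Our Contribution

Let $w$ be the minimum of $\|v\|_1^2/\|v\|^2$ over nonzero vectors in $\ker A$. For fixed $\rho\le1/2$, our results are as follows.

| Convex losses allowed | Condition imposed | Largest attainable order |
|---|---|---|
| Twice differentiable | Condition $C$ | The best RIP order of $PA$, which can be below $2$ for arbitrarily large $w$ |
| Lipschitz gradient | Condition $C$ | Between $\sqrt w$ and $w$ up to constants, with both ends attained |
| Lipschitz gradient | Condition $C$ relative to the target | Proportional to $w$ |

The main result is the lower bound in the second row. It shows that a null space property implies a nonlinear restricted isometry property, although it implies no linear one. The proof builds a convex function that behaves on sparse vectors as if its Hessian were nonsymmetric.

These results describe the reach of the theory and are not claims about running time. Evaluating our losses can cost as much as solving the recovery problem.

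### 1.2 Notation

- $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $|E|_\infty=\max_{i,j}|E_{ij}|$.
- $x_F$ keeps the entries of $x$ indexed by $F$, and $\nabla_Ff=(\nabla f)_F$.
- $x_{[k]}$ keeps the $k$ largest entries in modulus.
- $\mathbb R^F$ is the space of vectors supported in $F$.
- $N=\ker A$, which we assume to be nonzero.
- $c$ and $C$ are positive absolute constants whose values may change.

### 1.3 Paper Organization

Definitions are collected in §2, and the general results are stated in §3. We apply them to ill-conditioned designs in §4 and conclude in §5. The proofs are in Appendix A.

## 2 Losses on a Design

Starting from a $k$-sparse vector $x^{(0)}$, GraHTP repeats three steps.

- **(S1)** Set $\tilde x^{(t)}=x^{(t-1)}-\eta\nabla f(x^{(t-1)})$.
- **(S2)** Let $F^{(t)}$ index the $k$ largest entries of $\tilde x^{(t)}$ in modulus.
- **(S3)** Let $x^{(t)}$ minimize $f$ over $\mathbb R^{F^{(t)}}$.

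The fast variant FGraHTP replaces (S3) by $x^{(t)}=\tilde x^{(t)}_{[k]}$.

**Definition 1** (Yuan et al., 2013). Let $\zeta>0$ and $0<\rho<1$. A differentiable function $f$ satisfies *Condition $C(s,\zeta,\rho)$* if

$$\|x-x'-\zeta\nabla_Ff(x)+\zeta\nabla_Ff(x')\|\le\rho\|x-x'\| \tag{2.1}$$

whenever $|F|\le s$ and $x,x'\in\mathbb R^F$.

We call the special case $x'=0$ the *anchored* condition. Up to translating the target to the origin, the recovery proof of Yuan et al. uses only this case. Their general convergence theorem uses (2.1) for arbitrary sparse pairs.

**Definition 2.** A *loss on $A$* is a function $f(x)=\ell(Ax)$ with $\ell$ differentiable.

Equivalently, $f$ is differentiable and invariant under translations by $N$. Its gradient then lies in $N^\perp$. Rescaling $\ell$ lets us take $\zeta=1$.

We measure the null space by

$$w(A)=\min_{v\in N\setminus\{0\}}\frac{\|v\|_1^2}{\|v\|^2},\qquad \mu(A)=\max_{v\in N\setminus\{0\}}\frac{\|v\|_\infty}{\|v\|_1}.$$

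Clearly $w(A)\le p$ and $\mu(A)\le w(A)^{-1/2}$. The quantity $\mu(A)$ can be computed by $p$ linear programs. The following duality is standard.

**Lemma 1.**

(a) For every $h\in\mathbb R^p$, there is $q\in N^\perp$ with $\|q-h\|_\infty\le\|h\|/\sqrt{w(A)}$.

(b) There is $Y\in\mathbb R^{n\times p}$ with $|Y^\top A-I|_\infty\le\mu(A)$.

*Proof.* The $\ell_\infty$-distance from $h$ to $N^\perp$ equals $\max\{\langle h,v\rangle:v\in N,\ \|v\|_1\le1\}$. This gives (a). For (b), apply it to each $h=e_i$ and use $N^\perp=\operatorname{range}(A^\top)$. ∎

## 3 Theoretical Analysis

### 3.1 Twice Differentiable Losses

We first observe that the usual losses reach no more designs than preconditioned least squares.

**Proposition 1.** Let $f$ be a convex loss on $A$.

(a) Suppose $f$ satisfies $C(s,\zeta,\rho)$ and is twice differentiable at some $(s-r)$-sparse point. Then there is a matrix $P$ such that
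$$(1-\rho)\|h\|^2\le\|PAh\|^2\le(1+\rho)\|h\|^2\qquad\text{for all $r$-sparse }h.$$
Conversely, for any such $P$, the loss $\frac12\|PAx\|^2$ satisfies $C(r,1,\rho)$.

(b) Suppose that, for all $x\in\mathbb R^p$ and all $s$-sparse $h$,
$$\tfrac m2\|h\|^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac M2\|h\|^2. \tag{3.1}$$
Then some $P$ satisfies $m\|h\|^2\le\|PAh\|^2\le M\|h\|^2$ for all $s$-sparse $h$.

See Appendix A.1 for the proof.

**Remark 1.** Part (a) applies with $r=s$ to the unregularized logistic loss. It applies with $r=s-1$ to every convex differentiable loss of the form $\sum_i\ell_i((Ax)_i)$, provided some column $j$ of $A$ has no zero entry. Indeed, each $\ell_i'$ is monotone, so $\nabla f$ is differentiable at $te_j$ for almost every $t$.

### 3.2 Losses with a Lipschitz Gradient

Our main theorem shows what is gained by giving up the second derivative.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. If $0<\rho\le1/2$ and
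$$s\,\mu(A)\le c\rho,$$
then there is a convex function $\ell:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $\ell(Ax)$ satisfies $C(s,1,\rho)$. In particular, this holds whenever $s\le c\rho\sqrt{w(A)}$.

The Lipschitz constant of $\nabla\ell$ is at most $L=8\max\{\|Yh\|^2:\|h\|=1,\ \|h\|_0\le2s\}$, with $Y$ as in Lemma 1(b).

The proof is in Appendix A.2. To see the idea, write $Y^\top A=I+E$. We would like to use this matrix as a Hessian, but it is not symmetric. We construct a function whose mixed derivative in coordinates $i,j$ is approximately $E_{ij}$ where $|x_i|\gg|x_j|$, and approximately $E_{ji}$ where $|x_j|\gg|x_i|$. This is the mechanism of Peano's example of unequal mixed partial derivatives. An integral over thresholds arranges it for all pairs at once, while keeping the gradient exactly in $N^\perp$.

**Remark 2.** Linear terms do not affect (2.1). Hence, for every observation $y$, the convex objective
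$$f_y(x)=\ell(Ax)-\langle\nabla\ell(y),Ax\rangle$$
satisfies $C(s,1,\rho)$, and the theorems of Yuan et al. apply to it when $\rho$ is small. Their error bound depends on the gradient at the target $\bar x$. Here that gradient is $A^\top(\nabla\ell(A\bar x)-\nabla\ell(y))$, and the vector in parentheses has norm at most $L\|y-A\bar x\|$.

### 3.3 Sharpness

The next theorem applies to all losses, convex or not.

**Theorem 2.**

(a) If a loss on $A$ satisfies the anchored condition $C(s,\zeta,\rho)$, then
$$w(A)\ge(1-\rho)^2\lfloor s/2\rfloor.$$

(b) For every integer $d\ge4$, there is a design with $p=O(d^3)$ and $w(A)\ge d/4$ on which every loss satisfying $C(s,\zeta,\rho)$ with $\rho\le1/2$ has
$$s\le8\rho\sqrt{w(A)}+1.$$

The proof is in Appendix A.3. Let $s_\rho(A)$ be the largest order at which some convex loss on $A$ satisfies Condition $C$ with constant $\rho$, or zero if there is none. For $\rho\le1/2$, Theorems 1 and 2 give

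$$\big\lfloor c\rho\sqrt{w(A)}\big\rfloor\ \le\ s_\rho(A)\ \le\ 8w(A)+1. \tag{3.2}$$

By part (b), the lower bound is sharp in both $w$ and $\rho$. The upper bound is sharp for fixed $\rho$, because a normalized $n\times2n$ Gaussian matrix has the RIP at an order proportional to $n$ with high probability, while $w\le2n$.

**Remark 3.** Garnaev and Gluskin (1984) proved that $w(A)\le C\max\{1,n/\log(ep/n)\}$ when $n<p$. By part (a), no choice of loss improves on the order of the sample size required by the RIP.

### 3.4 Sparse Recovery Performance

For the anchored condition, the gap in (3.2) disappears. Define

$$\|q\|_\diamond^2=\|q_{[s]}\|^2+\frac{s}{2p}\|q\|^2,\qquad \varphi(x)=\max_{q\in N^\perp}\Big\{\langle q,x\rangle-\tfrac12\|q\|_\diamond^2\Big\}. \tag{3.3}$$

The maximand is strongly concave. Thus $\varphi$ is convex, its gradient is the maximizer, and this gradient is Lipschitz. Since $\varphi$ is invariant under $N$, it is a loss on $A$. Up to smoothing, it is half the squared distance to $N$ in the $s$-support norm of Argyriou et al. (2012).

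**Theorem 3.**

(a) If $w(A)\ge4s/\rho^2$, then $\varphi$ satisfies the anchored condition $C(s,1,\rho)$.

(b) Suppose $w(A)\ge1200k$ and take $s=3k$. For any $x^\star\in\mathbb R^p$, let $f(x)=\varphi(x-x^\star)$, which depends on $x^\star$ only through $Ax^\star$. Put $\bar x=x^\star_{[k]}$. Then GraHTP and FGraHTP with $\eta=1$ both satisfy
$$\|x^{(t)}-\bar x\|\le3^{-t}\|x^{(0)}-\bar x\|+163\Big(\|x^\star-\bar x\|+\frac{\|x^\star-\bar x\|_1}{\sqrt k}\Big).$$

The proof is in Appendix A.4. It uses row-space vectors that differ from the error by a small amount in $\ell_\infty$. A related decomposition underlies the reweighted gradient method of Kelner et al. (2023) for semi-random designs.

**Remark 4.** The hypothesis of (b) is necessary for any decoder, up to a constant. Suppose a decoder achieves the limiting bound in (b) with $K$ in place of $163$. It must return zero on zero measurements. Taking $x^\star=v\in N$ and using $\|v-v_{[k]}\|\le\|v\|_1/\sqrt k$ gives $w(A)\ge k/(2K+1)^2$.

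## 4 Applications

### 4.1 Designs with a Large Restricted Condition Number

**Proposition 2.** If $m\|h\|^2\le\|Ah\|^2\le\kappa m\|h\|^2$ for some $m>0$ and all $S$-sparse $h$, then $w(A)\ge S/(4\kappa)$.

This standard estimate is proved in Appendix A.5. By Theorem 1, any finite restricted condition number can therefore be replaced by a constant $\rho\le1/2$, at order $\lfloor c\rho\sqrt{S/\kappa}\rfloor$. By Theorem 3, GraHTP recovers $k$-sparse vectors for $k\le S/(4800\kappa)$. It needs no enlargement of the support, and its contraction factor does not depend on $\kappa$.

### 4.2 Correlated Gaussian Designs

Let the rows of $\sqrt n\,A$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ has condition number $\kappa$.

**Proposition 3.**

(a) Let $\rho\le1/2$ and $n\ge C\kappa\rho^{-2}s^2\log p$. With probability at least $1-1/p$, some convex loss on $A$ with Lipschitz gradient satisfies $C(s,1,\rho)$.

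(b) If $n\ge C\kappa k\log p$, then Theorem 3(b) applies with probability at least $1-Ce^{-cn}$.

(c) Let $\Sigma$ consist of $2\times2$ diagonal blocks with unit variances and correlation $(\kappa-1)/(\kappa+1)$, and let $p\ge300n$. With probability at least $1-2e^{-n/2}$, the following holds for every $P$. If $m>0$ and $m\|h\|^2\le\|PAh\|^2\le M\|h\|^2$ for all $2$-sparse $h$, then $M/m\ge\kappa/2$.

The proof is in Appendix A.5. For fixed $\kappa,s,\rho$, parts (a) and (c) hold simultaneously when $p=300n$ and $n$ is large.

On such a design, Proposition 1 forces $(1+\rho)/(1-\rho)\ge\kappa/2$ for every twice differentiable convex loss satisfying Condition $C$ at order two. For $\kappa\ge5$, no such loss meets the requirement $\rho<\sqrt2-1$. Yet the loss in (a) meets it at order $s$, with $\rho$ as small as we wish. That loss must fail to be twice differentiable at every $(s-2)$-sparse vector.

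**Remark 5.** Restricted strong convexity and smoothness have two common definitions. One imposes (3.1) at all base points, as in Definition 2 of Yuan et al. The other imposes it only between sparse points, as in Jain et al. (2014). Condition $C$ implies the second with ratio $(1+\rho)/(1-\rho)$. On the designs above, the best ratio over convex losses is at least $\kappa/2$ under the first definition and close to $1$ under the second. The two definitions therefore admit different designs.

## 5 Conclusion

We compared the designs that admit a loss satisfying Condition $C$ with those that admit stable sparse recovery. Twice differentiable losses reach only the designs that can be preconditioned to have the RIP. Convex losses with a Lipschitz gradient reach every stable design, at a square-root cost in the order that cannot be avoided in general. The anchored condition, which suffices for recovery, has no such cost.

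Our sharpness example is not Gaussian. We do not know whether $s^2$ can be replaced by $s$ in Proposition 3(a).

## A Technical Proofs

### A.1 Proof of Proposition 1

**Part (a).** Let $x_0$ be the given point and put $H=\zeta\nabla^2f(x_0)$. This matrix is symmetric and positive semidefinite, and it vanishes on $N$. Hence $P=H^{1/2}A^\dagger$ satisfies $PA=H^{1/2}$.

For $r$-sparse $h$, apply (2.1) to $x_0+th$ and $x_0$, with $F=\operatorname{supp}(x_0)\cup\operatorname{supp}(h)$. Dividing by $t$ and letting $t\downarrow0$ gives $\|h-(Hh)_F\|\le\rho\|h\|$. Taking the inner product with $h$ proves the claim. The converse holds because the RIP bounds the spectral norm of every $r\times r$ principal submatrix of $I-(PA)^\top PA$ by $\rho$.

**Part (b).** Convolve $f$ with a smooth, compactly supported probability density. This preserves convexity, invariance under $N$, and (3.1). Let $H$ be the Hessian of the result at zero, and define $P$ as before. ∎

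### A.2 Proof of Theorem 1

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put
$$\sigma(t)=t\chi(t),\qquad\theta(t)=c_0\chi(t),$$
where $c_0$ is chosen so that $\int_0^\infty\tau\,\theta(1/\tau)\,d\tau=1/2$. By scaling, $\int_0^\infty\tau\,\theta(t/\tau)\,d\tau=t^2/2$. Differentiating twice gives

$$\int_0^\infty\theta''(t/\tau)\,\frac{d\tau}{\tau}=1\qquad(t\ne0). \tag{A.1}$$

Scalar functions act on vectors entrywise, and all constants below depend only on $\chi$. Write $\mu=\mu(A)$ and $\varepsilon=2s\mu\le2c\rho$. We take $c$ small enough that $\varepsilon\le1/8$ and $\varepsilon\sup|\sigma'|\le1/2$.

Let $Y$ be as in Lemma 1(b). Fix $F$ with $|F|\le2s$, and let $E$ be the $F\times F$ block of $Y^\top A-I$. Both $E$ and $E^\top$ have $\ell_\infty$ operator norm at most $\varepsilon$, and $\|E\|\le\varepsilon$.

**Step 1: a function on sparse vectors.** For $x\in\mathbb R^F$ and $\tau>0$, define $z=z_\tau(x)\in\mathbb R^F$ by

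$$z=x+E\big(x-\tau\sigma(z/\tau)\big). \tag{A.2}$$

The right side is a contraction in $z$ for the $\ell_\infty$ norm. So the solution exists and is unique, and it is smooth in $(x,\tau)$ by the implicit function theorem.

Since $|t-\sigma(t)|\le2$, we have $\|z-x\|_\infty\le\varepsilon(\|z-x\|_\infty+2\tau)$. Therefore

$$\|z-x\|_\infty\le4\varepsilon\tau\le\tau/2. \tag{A.3}$$

This has two consequences.

1. If $\tau>2|x_i|$, then $\sigma$, $\theta$ and all their derivatives vanish at $z_i/\tau$.
2. The functions $\theta''$ and $\sigma''$ vanish at both $z_i/\tau$ and $x_i/\tau$ unless $\tau$ lies in $I_i=[\frac25|x_i|,\,2|x_i|]$.

Define
$$G_\tau(x)=\tau\sum_{i\in F}\theta(z_i/\tau),\qquad g(x)=\int_0^\infty G_\tau(x)\,d\tau.$$
The integrand is bounded and vanishes for $\tau>2\|x\|_\infty$.

If $x_i=0$, then $x_i-\tau\sigma(z_i/\tau)=0$ by the first consequence. Thus the restriction of $z$ to $\operatorname{supp}(x)$ solves (A.2) on that smaller index set, and the other coordinates contribute nothing to $G_\tau$. It follows that $g(x)$ does not depend on the choice of $F\supseteq\operatorname{supp}(x)$.

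**Step 2: the gradient comes from the row space.** Let $D=\operatorname{diag}(\sigma'(z/\tau))$. Differentiating (A.2) shows that the Jacobian of $z$ is
$$J=(I+ED)^{-1}(I+E)=I+(I+ED)^{-1}E(I-D).$$
The inverse has $\ell_\infty$ operator norm at most $2$, so

$$|J-I|_\infty\le C\mu. \tag{A.4}$$

Define $\lambda_\tau\in\mathbb R^F$ by

$$\lambda_\tau=\theta'(z/\tau)-DE^\top\lambda_\tau. \tag{A.5}$$

Then $\|\lambda_\tau\|_\infty\le C$, and
$$\nabla G_\tau=J^\top\theta'(z/\tau)=(I+E^\top)\lambda_\tau.$$

If $x_i=0$, the $i$th entry on the right of (A.5) vanishes. Hence $\lambda_\tau$ is supported in $\operatorname{supp}(x)$ and is also independent of $F$. Set
$$\Lambda(x)=\int_0^\infty\lambda_\tau\,d\tau,\qquad \xi(x)=Y\Lambda(x).$$
By dominated convergence, the restriction $g_F$ of $g$ to $\mathbb R^F$ is continuously differentiable, with

$$\nabla g_F(x)=(I+E^\top)\Lambda(x)=\big(A^\top\xi(x)\big)_F. \tag{A.6}$$

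The same vector $\xi(x)$ serves for every admissible $F$.

**Step 3: the Hessian is close to the identity.** Let $h\in\mathbb R^F$. Along the line $x+\alpha h$, differentiating (A.2) gives
$$\dot z=Jh,\qquad \ddot z=-\tau^{-1}(I+ED)^{-1}E\big(\sigma''(z/\tau)\,\dot z^2\big),$$
with entrywise products. Since $\lambda_\tau^\top=\theta'(z/\tau)^\top(I+ED)^{-1}$, we obtain

$$h^\top\nabla^2G_\tau\,h=\frac1\tau\sum_{i\in F}\Big[\theta''(z_i/\tau)-(E^\top\lambda_\tau)_i\,\sigma''(z_i/\tau)\Big](Jh)_i^2. \tag{A.7}$$

The $i$th bracket vanishes outside $I_i$. On $I_i$, it differs from $\theta''(x_i/\tau)$ by at most $C\varepsilon$, by (A.3) and the bound $\|E^\top\lambda_\tau\|_\infty\le C\varepsilon$. Also, (A.4) gives $|(Jh)_i-h_i|\le C\mu\|h\|_1$.

Suppose $x_i\ne0$ for all $i\in F$. In a neighborhood of $x$, the function $G_\tau$ is constant for every $\tau$ outside a compact subinterval of $(0,\infty)$. We may therefore differentiate twice under the integral. Using (A.1) and $\int_{I_i}d\tau/\tau=\log5$, we get
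$$\Big|h^\top\nabla^2g_F(x)h-\|h\|^2\Big|\le C\sum_{i\in F}\Big(\varepsilon h_i^2+\mu|h_i|\|h\|_1+\mu^2\|h\|_1^2\Big)\le C\varepsilon\|h\|^2.$$
The last step uses $|F|\le2s$ and $\|h\|_1^2\le2s\|h\|^2$. Decrease $c$ so that $C\varepsilon\le\rho$.

A segment joining two points of full support in $F$ meets the coordinate hyperplanes finitely often. Integrating the Hessian along it gives

$$\|x-x'-\nabla g_F(x)+\nabla g_F(x')\|\le\rho\|x-x'\|. \tag{A.8}$$

By continuity of $\nabla g_F$, this holds for all $x,x'\in\mathbb R^F$.

**Step 4: convex extension.** Let $x,x'$ be $s$-sparse, and let $F$ be the union of their supports. From (A.6) and (A.8),
$$\|\Lambda(x)-\Lambda(x')\|\le\frac{1+\rho}{1-\varepsilon}\|x-x'\|\le2\|x-x'\|.$$
Thus $\|\xi(x)-\xi(x')\|^2\le\frac L2\|x-x'\|^2$. By (A.8), $g_F$ is $\frac12$-strongly convex. Together with (A.6), this yields

$$g(x)\ge g(x')+\langle\xi(x'),Ax-Ax'\rangle+\frac1{2L}\|\xi(x)-\xi(x')\|^2. \tag{A.9}$$

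This is the smooth convex interpolation condition of Taylor et al. (2017) and Azagra and Mudarra (2017). We include the extension argument. Define
$$\psi(u)=\sup_{\|x'\|_0\le s}\Big\{g(x')+\langle\xi(x'),u-Ax'\rangle+\frac{\|\xi(x')\|^2}{2L}\Big\}.$$
At $u_x=Ax-\xi(x)/L$, the expression in braces equals the right side of (A.9) minus $\|\xi(x)\|^2/(2L)$. The supremum is therefore attained at $x'=x$. Hence $\psi$ is a proper closed convex function and $\xi(x)\in\partial\psi(u_x)$.

Its Moreau envelope
$$\ell(y)=\min_u\Big\{\psi(u)+\frac L2\|y-u\|^2\Big\}$$
is convex with $L$-Lipschitz gradient. At $y=Ax$, the minimizer is $u_x$, so $\nabla\ell(Ax)=\xi(x)$. Thus $f(x)=\ell(Ax)$ has gradient $A^\top\xi(x)$ at every $s$-sparse $x$. Now (A.6) and (A.8) give $C(s,1,\rho)$. ∎

### A.3 Proof of Theorem 2

We rescale the loss so that $\zeta=1$.

**Part (a).** We use the block argument of Candès et al. (2006). Assume $r=\lfloor s/2\rfloor\ge1$ and let $v\in N\setminus\{0\}$. Split the indices into blocks $T_0,T_1,\dots$ of size $r$, the last possibly smaller, in decreasing order of $|v_i|$. Then

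$$\sum_{j\ge1}\|v_{T_j}\|\le\|v\|_1/\sqrt r. \tag{A.10}$$

Put $h=v_{T_0}$ and $q=\nabla f(h)-\nabla f(0)\in N^\perp$. The anchored condition on $T_0$ gives $\langle q,h\rangle\ge(1-\rho)\|h\|^2$. On $T_0\cup T_j$, it gives $\|q_{T_j}\|\le\rho\|h\|$. Hence
$$0=\langle q,v\rangle\ge(1-\rho)\|h\|^2-\rho\|h\|\,\|v\|_1/\sqrt r.$$
It follows that
$$\|v\|\le\|h\|+\frac{\|v\|_1}{\sqrt r}\le\frac{\|v\|_1}{(1-\rho)\sqrt r}.$$

**Part (b).** Let $\Omega$ be a family of $O(d^2)$ vectors in $\{\pm1\}^d$ such that a uniformly chosen member has unbiased, four-wise independent entries (Alon et al., 1986). Put $R=d|\Omega|$. Let $B\in\mathbb R^{R\times d}$ contain, for each $\omega\in\Omega$, a group of $d$ identical rows $(\sqrt d/R)\,\omega^\top$. Take $A=[-B\ \ I]$, so that
$$N=\{(u,Bu):u\in\mathbb R^d\}.$$

We have $\mathbb E\langle\omega,u\rangle^2=\|u\|^2$ and $\mathbb E\langle\omega,u\rangle^4\le3\|u\|^4$. Hölder's inequality gives $\mathbb E|\langle\omega,u\rangle|\ge\|u\|/\sqrt3$. Therefore
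$$\|Bu\|_1\ge\sqrt{d/3}\,\|u\|,\qquad\|Bu\|^2=\|u\|^2/|\Omega|\le\|u\|^2/4,$$
and $w(A)\ge d/4$.

Suppose a loss $f$ satisfies $C(s,1,\rho)$ with $s\ge2$. Let $r=\min\{\lfloor s/2\rfloor,d\}$ and $F=\{1,\dots,r\}$. Applying (2.1) on each set $F\cup\{j\}$ shows that $\nabla f:\mathbb R^F\to N^\perp$ is Lipschitz. By Rademacher's theorem, this map is differentiable somewhere. Its derivative is a linear map $Q:\mathbb R^F\to N^\perp$ with

$$\|(Qh-h)_{F\cup T}\|\le\rho\|h\|\qquad\text{whenever }|T|\le r. \tag{A.11}$$

Index the last $R$ coordinates by the rows $b^{(j)}$ of $B$. Summing the identities $\langle Qe_i,(e_i,Be_i)\rangle=0$ over $i\in F$ gives

$$(1-\rho)r\le\sum_{i\in F}(Qe_i)_i=-\sum_j\big(Qb^{(j)}_F\big)_j. \tag{A.12}$$

Consider one group of rows, all equal to $b$. For each $r$-element subset $T$ of the group, (A.11) gives $|\sum_{j\in T}(Qb_F)_j|\le\rho\sqrt r\,\|b_F\|$. Averaging over $T$ bounds the contribution of the whole group by
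$$\frac dr\,\rho\sqrt r\,\|b_F\|=\frac dR\,\rho\sqrt d.$$

There are $R/d$ groups, so (A.12) yields $(1-\rho)r\le\rho\sqrt d$. For $\rho\le1/2$, we get $r\le2\rho\sqrt d<d$. Thus $r=\lfloor s/2\rfloor$ and
$$s\le4\rho\sqrt d+1\le8\rho\sqrt{w(A)}+1.\qquad∎$$

### A.4 Proof of Theorem 3

Write $w=w(A)$ and $\gamma=\sqrt{s/w}$. In both parts, $\gamma\le1/2$. Let $|F|\le s$, $h\in\mathbb R^F$ and $e\in\mathbb R^p$, and put $\nu=\|e\|+\|e\|_1/\sqrt s$. We first prove

$$\|\nabla_F\varphi(h+e)-h\|^2\le4\gamma^2\|h\|^2+6\nu\|h\|+2\nu^2. \tag{A.13}$$

For any vector $q$, the entries outside its largest $s$ are at most $\|q_{[s]}\|/\sqrt s$ in modulus. Hence $|\langle q,e\rangle|\le\nu\|q\|_\diamond$. Define $\Phi(q)=\langle q,h\rangle-\frac12\|q\|_\diamond^2$.

By Lemma 1(a), there is $q^0=h+a\in N^\perp$ with $\|a\|_\infty\le\|h\|/\sqrt w$. For $|T|\le s$,
$$\|q^0_T\|^2\le\|q^0_{T\cup F}\|^2\le\|h\|^2+2\langle h,a\rangle+2\gamma^2\|h\|^2.$$
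Since $w\le p$, we also have $\|q^0\|\le2\sqrt{p/w}\,\|h\|$. Therefore
$$\|q^0\|_\diamond^2\le\|h\|^2+2\langle h,a\rangle+4\gamma^2\|h\|^2.$$
Using $|\langle h,a\rangle|\le\gamma\|h\|^2$, we obtain

$$\Phi(q^0)\ge\big(\tfrac12-2\gamma^2\big)\|h\|^2,\qquad\|q^0\|_\diamond\le2\|h\|. \tag{A.14}$$

Now let $q=\nabla\varphi(h+e)$ be the maximizer in (3.3). Optimality under rescaling gives $\|q\|_\diamond^2=\langle q,h+e\rangle$, so $\|q\|_\diamond\le\|h\|+\nu$. Comparison with $q^0$ gives
$$\Phi(q)\ge\Phi(q^0)+\langle q^0-q,e\rangle\ge\big(\tfrac12-2\gamma^2\big)\|h\|^2-\nu(3\|h\|+\nu).$$
On the other hand, $\|q\|_\diamond\ge\|q_F\|$ implies $\Phi(q)\le\frac12\|h\|^2-\frac12\|q_F-h\|^2$. These two bounds prove (A.13).

**Part (a).** Take $e=0$ in (A.13), and note that $\nabla\varphi(0)=0$ and $2\gamma\le\rho$.

**Part (b).** Take $e=\bar x-x^\star$. Here $4\gamma^2\le1/100$ and $6\nu\|h\|\le\|h\|^2/100+900\nu^2$. Thus, whenever $|F|\le3k$ and $x,\bar x\in\mathbb R^F$,

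$$\|\nabla_Ff(x)-(x-\bar x)\|\le\tfrac17\|x-\bar x\|+31\nu. \tag{A.15}$$

Moreover, (A.14) gives $\varphi(h+e)\ge\frac14\|h\|^2-2\nu\|h\|$, so the minimum in (S3) is attained.

Write $d_t=\|x^{(t)}-\bar x\|$, and take $F=F^{(t)}\cup\operatorname{supp}(x^{(t-1)})\cup\operatorname{supp}(\bar x)$. The vector $\tilde x^{(t)}_{[k]}$ is a best $k$-sparse approximation to $\tilde x^{(t)}_F$. By (A.15),

$$\|\tilde x^{(t)}_{[k]}-\bar x\|\le2\|\tilde x^{(t)}_F-\bar x\|\le\tfrac27d_{t-1}+62\nu. \tag{A.16}$$

For FGraHTP, the left side is $d_t$.

For GraHTP, the part of $x^{(t)}-\bar x$ outside $F^{(t)}$ is bounded by (A.16). On $F^{(t)}$, the gradient at $x^{(t)}$ vanishes, so (A.15) bounds the remaining part by $\frac17d_t+31\nu$.

In both cases, $d_t\le\frac13d_{t-1}+108.5\,\nu$. Summing the geometric series completes the proof. ∎

### A.5 Proofs of Propositions 2 and 3

**Proposition 2.** Split $v\in N$ into blocks of size $S$ as in (A.10). Since $Av_{T_0}=-\sum_{j\ge1}Av_{T_j}$, we have $\|v_{T_0}\|\le\sqrt{\kappa/S}\,\|v\|_1$. Hence $\|v\|\le(1+\sqrt\kappa)\|v\|_1/\sqrt S$. ∎

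**Proposition 3(a).** Each entry of $\Sigma^{-1}A^\top A$ is an average of $n$ independent products of two centered Gaussian variables. Their variances are $(\Sigma^{-1})_{ii}$ and $\Sigma_{jj}$, whose product is at most $\kappa$. The mean of the matrix is $I$. Bernstein's inequality for subexponential variables and a union bound give
$$|\Sigma^{-1}A^\top A-I|_\infty\le C\sqrt{\kappa\log p/n}$$
with probability at least $1-1/p$. Every $v\in N$ satisfies $v=(I-\Sigma^{-1}A^\top A)v$, so the same bound holds for $\mu(A)$. Apply Theorem 1.

**Proposition 3(b).** Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$, every $v$ satisfies
$$\|Av\|\ge\tfrac14\|\Sigma^{1/2}v\|-9\max_j\sqrt{\Sigma_{jj}}\,\sqrt{\log p/n}\;\|v\|_1.$$
Taking $v\in N$ gives $w(A)\ge n/(1296\,\kappa\log p)$.

**Proposition 3(c).** Let the columns of $U_+$ and $U_-$ be $(e_{2i-1}+e_{2i})/\sqrt2$ and $(e_{2i-1}-e_{2i})/\sqrt2$, respectively. Then
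$$AU_+=\sqrt\kappa\,\alpha G_+,\qquad AU_-=\alpha G_-,$$
where $\alpha>0$ and $G_\pm$ are standard Gaussian $n\times(p/2)$ matrices.

By the Gaussian singular value bounds (Davidson and Szarek, 2001), each of the inequalities
$$s_{\min}(G_+)\ge\sqrt{p/2}-2\sqrt n,\qquad s_{\max}(G_-)\le\sqrt{p/2}+2\sqrt n$$
fails with probability at most $e^{-n/2}$. For $p\ge300n$, they imply $G_+G_+^\top\succeq\frac12G_-G_-^\top$. On this event, every $P$ as in the statement satisfies
$$\frac{Mp}2\ge\|PAU_+\|_{\mathrm{Frob}}^2\ge\frac\kappa2\|PAU_-\|_{\mathrm{Frob}}^2\ge\frac\kappa2\cdot\frac{mp}2.\qquad∎$$
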